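# Global Convergence of Task-Feature Collaborative Learning without the Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Task-Feature Collaborative Learning (TFCL), due to Yang, Xu, Cao and Huang, groups tasks and features by penalizing the smallest eigenvalues of a bipartite graph Laplacian. Its main guarantee is that the whole sequence of iterates converges to a critical point. The known proof passes through a surrogate problem, the nonsmooth Kurdyka–Łojasiewicz (KL) inequality and an abstract convergence theorem. We give a short proof that needs none of the three. It bounds the steps of the algorithm by the chords of a bounded curve whose coordinates are eventually monotone. The only non-elementary result it cites is that definable functions of one variable are piecewise monotone. We obtain the theorem for the original problem in full. The same argument gives the companion theorem for the surrogate problem, for the sharp range of its parameter. An example shows that the published range must be corrected whenever it is larger.

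**Index Terms**—Multi-task learning, global convergence, graph Laplacian, o-minimal structures.

## 1 Introduction

For a nonconvex learning algorithm, it is usually easy to show that the loss decreases and that the steps are square summable. Convergence of the parameters is harder, since square summable steps can wander forever. Yang et al. [1] proved such convergence for TFCL, whose objective is both nonconvex and nonsmooth. Their Theorem 5 treats the original problem $(P)$. They deduce it from their Theorem 4, which treats a surrogate $(P^\star)$ that is strongly convex in the spectral variable.

The passage from square summable to summable steps is supplied in [1] by KL theory. Our aim is to prove that passage directly. The argument has three steps.

**Step 1.** A termwise sign check shows that the spectral update satisfies a variational inequality.

**Step 2.** Optimality of the two updates gives a decrease of the objective and a quadratic lower bound around each iterate.

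**Step 3.** On each level set of the objective we select a point where this lower bound is best. The selected points form a definable curve. Applying the bound between two points of the curve controls a step of the algorithm by a chord, and the chords are summable by monotonicity.

The contributions are as follows.

- **(C1)** We prove [1, Thm. 5] without the KL inequality, a desingularizing function or a detour through the surrogate.
- **(C2)** The same proof gives [1, Thm. 4] with the optimal constant in its hypothesis.
- **(C3)** The proof shows that the model weights converge even without the eigengap assumption of [1].

The complete proof occupies Appendices A–C.

## 2 Related Work

**Convergence through the KL inequality.** Kurdyka [2] proved the inequality for smooth definable functions, and Bolte et al. [3] extended it to nonsmooth ones. Attouch, Bolte and Svaiter [4] derived a general convergence theorem from it, and [1] follows this scheme. The shortest complete treatment we know is that of Lewis and Tian [5]. They stratify the function into smooth pieces, build a concave desingularizer on each, and make it uniform over the cluster set. We need none of these constructions, although our final summation is the customary one from [4], [5]. Liu, Pong and Takeda [6] showed, for a difference-of-convex algorithm, that a KL argument needs sufficient decrease only in the primal variable. We borrow this observation to dispense with the surrogate.

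**Talwegs.** A curve through the least steep points of the level sets is called a talweg. The idea of using it to bound descent trajectories goes back to Kurdyka [2] and to D'Acunto and Kurdyka [7]. Bolte, Daniilidis, Ley and Mazet [8] characterized the KL inequality for semiconvex functions by talwegs of finite length. This is the closest antecedent of Step 3. What we add is a direct comparison of discrete steps with chords of such a curve, which is never differentiated. We are not aware of an earlier use of this comparison.

**Sums of eigenvalues.** The variational formula for these sums is due to Fan [9]. The spectral update is that of [1, Thm. 3], where it is verified by constructing multipliers case by case. It is also a special case of the Fantope projection of Vu et al. [10]. We include a direct verification.

## 3 Task-Feature Collaborative Learning: The Setting

**Notations.** Norms and inner products are Euclidean (Frobenius for matrices). There are $d$ features and $T$ tasks. We put $N=d+T$ and fix an integer $1\le k\le N$ and weights $\alpha_1,\alpha_2>0$. Subgradients and definability are recalled in Appendix B.

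**The objective.** Let $e_{ij}=e_i-e_{d+j}\in\mathbb R^N$. The bipartite Laplacian of $W\in\mathbb R^{d\times T}$ and the feasible set of the spectral variable are

$$L(W)=\sum_{i,j}|W_{ij}|\,e_{ij}e_{ij}^\top,\qquad \Gamma=\{U=U^\top:\ 0\preceq U\preceq I,\ \operatorname{tr}U=k\}.$$

Since $\|e_{ij}e_{ij}^\top\|=2$, the map $L$ is Lipschitz with constant $\ell=2\sqrt{dT}$. For $U\in\Gamma$ put $D_{ij}(U)=e_{ij}^\top Ue_{ij}\ge0$. Then $\langle L(W),U\rangle=\sum_{i,j}D_{ij}(U)|W_{ij}|$ is nonnegative and convex in $W$.

Given a loss $J$ and a real $\alpha\ge0$, define on $\mathbb R^{d\times T}\times\Gamma$

$$R_\alpha(W,U)=\alpha_1\langle L(W),U\rangle+\frac{\alpha_2}{2}\|W\|^2+\frac{\alpha}{2}\|U\|^2,\qquad F_\alpha(W,U)=J(W)+R_\alpha(W,U),$$

and set $F_\alpha=+\infty$ elsewhere. Problem $(P)$ is to minimize $F_0$. Problem $(P^\star)$ is to minimize $F_{\alpha_3}$, where $\alpha_3>0$.

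## 4 Optimization

### 4.1 Subroutines

Algorithm 1 of [1] starts from any $W^0$ and any $U^0\in\Gamma$, and alternates two updates. We write $L^t=L(W^t)$ and $z_t=(W^t,U^t)$.

**The $U$ update.** Let a symmetric matrix $L$ have eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_i$. Put $p=\#\{i:\lambda_i<\lambda_k\}$, $q=\#\{i:\lambda_i\le\lambda_k\}$ and $\theta=(k-p)/(q-p)\in(0,1]$. Define

$$U(L)=\sum_i c_iv_iv_i^\top\in\Gamma,\qquad c_i=\begin{cases}1,&\lambda_i<\lambda_k,\\ \theta,&\lambda_i=\lambda_k,\\ 0,&\lambda_i>\lambda_k.\end{cases}$$

The update is $U^t=U(L^{t-1})$. The associated eigengap is

$$\delta(L)=\min\{|\lambda_i-\lambda_k|:\lambda_i\ne\lambda_k\},\qquad \min\emptyset=+\infty.$$

This equals the gap $\breve\delta(L)$ of [1] when $p\ge1$, and is never smaller.

**Theorem 1.** *For every real $\gamma$ with $0\le\gamma\le\delta(L)$,*

$$\langle L+\gamma U(L),\,Z-U(L)\rangle\ge0\qquad\text{for all }Z\in\Gamma.\tag{1}$$

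*Hence $U(L)$ minimizes $\langle L,\cdot\rangle+\frac\gamma2\|\cdot\|^2$ over $\Gamma$.*

**The $W$ update.** For a constant $C>0$,

$$W^t=\operatorname*{argmin}_W\ \langle\nabla J(W^{t-1}),W-W^{t-1}\rangle+\frac C2\|W-W^{t-1}\|^2+R_\alpha(W,U^t).\tag{2}$$

The minimizer does not depend on $\alpha$. With $\widetilde W=W^{t-1}-\nabla J(W^{t-1})/C$, it is the entrywise soft threshold used in [1]:

$$W^t=\operatorname{sgn}(\widetilde W)\,\frac{\big(C|\widetilde W|-\alpha_1D(U^t)\big)_+}{C+\alpha_2}.$$

### 4.2 Theoretical Analysis

**Theorem 2 (Global Convergence).** *Let $J$ be definable and bounded below, with a $\varrho$-Lipschitz gradient. Let $C>\varrho$, and suppose that $\delta:=\inf_t\delta(L^t)>0$. Then, for every real $\alpha$ with $0\le\alpha\le\alpha_1\delta$:*

1. *The sequence $z_t=(W^t,U^t)$ converges to a critical point $z_*$ of $F_\alpha$.*
2. *The values $F_\alpha(z_t)$ converge to $F_\alpha(z_*)$.*
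3. *There are subgradients $g_t\in\partial F_\alpha(z_t)$ with $\frac1m\sum_{t=1}^m\|g_t\|^2=O(1/m)$.*

Theorems 4 and 5 of [1] assume that $0<\alpha_3<2C\min_t\breve\delta(L^t)$, which implies $\delta>0$. So the case $\alpha=0$ contains [1, Thm. 5]. The case $\alpha=\alpha_3$ contains [1, Thm. 4] whenever $2C\le\alpha_1$. When $2C>\alpha_1$, that theorem is false as printed, because the bound $\alpha_1\delta$ cannot be raised.

**Example 1.** Fix any $\alpha_1,\alpha_2>0$ and $C>\varrho>0$. Take $d=T=2$ and $k=3$, let $E$ be the all-ones matrix, and put

$$W^0=E,\qquad J(W)=1+\frac\varrho2\Big\|W-\Big(1+\frac{\alpha_1+\alpha_2}{\varrho}\Big)E\Big\|^2.$$

The matrix $L(E)$ has eigenvalues $0,2,2,4$, with $v_4=\frac12(1,1,-1,-1)^\top$. Thus $U^1=I-v_4v_4^\top$, $D(U^1)=E$ and $W^1=E$. The sequence is therefore constant from $t=1$, and $\delta=\breve\delta=2$.

For $Z=I-v_3v_3^\top\in\Gamma$, the derivative of $F_\alpha$ at $(E,U^1)$ in the feasible direction $(0,Z-U^1)$ is

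$$\langle\alpha_1L(E)+\alpha U^1,\ v_4v_4^\top-v_3v_3^\top\rangle=2\alpha_1-\alpha.$$

Near this point, $F_\alpha$ is a smooth function plus the indicator of a convex set. Hence the limit is not critical for any $\alpha>2\alpha_1=\alpha_1\delta$.

**Remark 1 (No eigengap).** For $\alpha=0$, the proof uses $\delta>0$ only to show that $U^t$ converges. Without it, $W^t$ and $F_0(z_t)$ still converge, item 3 holds, and every cluster point of $(z_t)$ is critical for $(P)$.

**Remark 2 (Exact surrogate updates).** One can also repair [1, Thm. 4] by taking $U^t$ to be the exact minimizer of $R_{\alpha_3}(W^{t-1},\cdot)$ over $\Gamma$. Its optimality condition is (1) with $\gamma=\alpha_3/\alpha_1$, and the proof uses nothing else about the $U$ update. For this variant, items 1–3 hold for $(P^\star)$ with every $\alpha_3>0$ and no eigengap.

### 4.3 Discussion

Table 1 compares the two proofs. The saving comes from the quadratic lower bound (5), which holds between any iterate and any feasible point. It therefore compares two level sets directly, whereas the KL inequality is infinitesimal. KL theory remains more general, since it needs no such bound.

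**Table 1.** Ingredients of the two proofs.

| Task | In [1] | Here |
|---|---|---|
| Spectral update | KKT multipliers, by cases | One sum of nonnegative terms |
| Summable steps | Nonsmooth KL inequality and an abstract convergence theorem, both cited | Lemma 2, proved from one-variable monotonicity |
| Criticality for $(P)$ | Transferred from $(P^\star)$ | A limit in (5) |

The support recovery results [1, Thms. 6 and 8] are separate from the convergence theorem, and we do not treat them.

## 5 Personalized Attribute Prediction

The extended model of [1] has parameters $\Theta=(\Theta_c,\Theta_g,\Theta_p)$ and objective

$$J(\Theta)+\alpha_1\langle L(\Theta_g),U\rangle+\Omega(\Theta).$$

Here $J$ is a nonnegative quadratic loss, and $\Omega$ is a positive combination of $\|\Theta_c\|^2$, $\|\Theta_g\|^2$ and $\|\Theta_p\|_{1,2}$. Consider the iteration that makes one $U$ update and then one proximal gradient step in $\Theta$.

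Our proof uses only that the penalty $\frac{\alpha_2}2\|W\|^2$ is finite, convex, coercive and semialgebraic. The function $\Omega$ has these properties too. Theorem 2 thus holds for this iteration, under the same hypotheses on $C$ and $\delta$. This gives the conclusions of [1, Thm. 7], whose proof in [1] also assumes a uniform eigengap.

## 6 Conclusion

Global convergence of TFCL follows from the optimality of its two updates and the piecewise monotonicity of one definable curve. One argument covers the original, surrogate and extended problems. It also gives the sharp range of the surrogate parameter, and shows that for $(P)$ the eigengap is needed only for the spectral variable.

## Appendix A: Proof of Theorem 1

Let $Z\in\Gamma$ and $m_i=v_i^\top Zv_i$. Then $0\le m_i\le1$ and $\sum_im_i=k=\sum_ic_i$, so

$$\langle L+\gamma U(L),Z-U(L)\rangle=\sum_i\big[\lambda_i-\lambda_k+\gamma(c_i-\theta)\big](m_i-c_i).$$

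Note that $\gamma|c_i-\theta|\le\delta(L)$. If $\lambda_i<\lambda_k$, both factors are nonpositive. If $\lambda_i>\lambda_k$, both are nonnegative. If $\lambda_i=\lambda_k$, the bracket vanishes. This proves (1), which is the first-order optimality condition of the stated convex problem. ∎

## Appendix B: Preliminaries

### B.1 Subgradients

As in [1], $\partial F$ is the limiting subdifferential, and $z$ is critical if $0\in\partial F(z)$. By definition, $\partial F(z)$ contains every $g$ with $F(y)\ge F(z)+\langle g,y-z\rangle-o(\|y-z\|)$ as $y\to z$.

Integrating the Lipschitz gradient of $J$ along a segment gives

$$|J(Y)-J(W)-\langle\nabla J(W),Y-W\rangle|\le\frac\varrho2\|Y-W\|^2.\tag{3}$$

### B.2 Definable Functions

Definability refers to a fixed o-minimal structure on the real field. Semialgebraic sets are definable. So is anything described from definable sets and functions by a first-order formula, because definable sets are closed under products, Boolean operations and projections. In particular, $\Gamma$ is definable, and $F_\alpha$ is definable on its domain when $J$ is.

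**Monotonicity theorem** [11, Ch. 3, (1.2)]. *If $A\subseteq\mathbb R$ and $f:A\to\mathbb R$ is definable, then $A$ splits into finitely many points and intervals, on each of which $f$ is constant or strictly monotone.*

A monotone sequence $(r_t)$ in $A$ eventually stays in one of these pieces. Hence $f(r_t)$ is eventually monotone.

## Appendix C: Proof of the Convergence Property

Fix $\alpha$ as in Theorem 2. Write $F=F_\alpha$, $R=R_\alpha$ and $s_t=\|W^t-W^{t-1}\|$.

**Lemma 1.** *Put $a=(C-\varrho)/2$ and $b=C+\varrho+\alpha_1\ell$. For every $t\ge1$,*

$$F(z_{t-1})-F(z_t)\ge as_t^2,\tag{4}$$

*and there is $g_t$ with $\|g_t\|\le bs_t$ such that*

$$F(y)\ge F(z_t)+\langle g_t,y-z_t\rangle-b\|y-z_t\|^2\qquad\text{for all }y.\tag{5}$$

The second lemma does not refer to the algorithm.

**Lemma 2.** *Let $B\subset\mathbb R^n$ be compact, let $F:B\to\mathbb R$ be continuous and definable, and let $a,b>0$. Suppose that $z_t\in B$ and $s_t\ge0$ satisfy, for all $t\ge1$ and $y\in B$,*

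$$F(z_t)-F(z_{t+1})\ge as_{t+1}^2,\qquad F(z_t)-F(y)\le b\|y-z_t\|\big(s_t+\|y-z_t\|\big).$$

*Then $\sum_ts_t<\infty$.*

### C.1 Proof of Lemma 1

By Theorem 1 with $\gamma=\alpha/\alpha_1$,

$$R(W^{t-1},Z)-R(W^{t-1},U^t)\ge0\qquad\text{for all }Z\in\Gamma.\tag{6}$$

Comparing $W^t$ with $W^{t-1}$ in (2), and then using (6), we get

$$\langle\nabla J(W^{t-1}),W^t-W^{t-1}\rangle+\frac C2s_t^2+R(z_t)\le R(W^{t-1},U^t)\le R(z_{t-1}).$$

Together with (3), this gives (4).

By optimality in (2), the matrix $h=-\nabla J(W^{t-1})-C(W^t-W^{t-1})$ is a subgradient of the convex function $R(\cdot,U^t)$ at $W^t$. Let $y=(Y,Z)$ with $Z\in\Gamma$, since (5) is trivial otherwise. Then

$$\begin{aligned}
J(Y)-J(W^t)&\ge\langle\nabla J(W^t),Y-W^t\rangle-\tfrac\varrho2\|y-z_t\|^2,\\
R(Y,U^t)-R(W^t,U^t)&\ge\langle h,Y-W^t\rangle,\\
R(Y,Z)-R(Y,U^t)&\ge\alpha_1\langle L(Y)-L^{t-1},Z-U^t\rangle\\
&\ge\alpha_1\langle L^t-L^{t-1},Z-U^t\rangle-\alpha_1\ell\|y-z_t\|^2.
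\end{aligned}$$

The two sides of the third line differ by exactly the left side of (6). The last line uses the Lipschitz bound on $L$. Adding the three estimates gives (5) with

$$g_t=\big(\nabla J(W^t)+h,\ \alpha_1(L^t-L^{t-1})\big).$$

The two components have norms at most $(C+\varrho)s_t$ and $\alpha_1\ell s_t$, so $\|g_t\|\le bs_t$. ∎

### C.2 Proof of Lemma 2

For $r\in\mathbb R$, consider the closed set

$$K_r=\big\{(s,z)\in[0,\infty)\times B:\ F(z)=r,\ \ r-F(y)\le b\|y-z\|(s+\|y-z\|)\ \text{ for all }y\in B\big\}.$$

When $K_r\neq\emptyset$, let $(\sigma(r),\zeta(r))$ be its lexicographically least element. That is, minimize $s$ and then each coordinate of $z$ in turn. These minima are attained because $B$ is compact. The description is first-order, so $\zeta$ is definable.

Put $r_t=F(z_t)$. Since $(s_t,z_t)\in K_{r_t}$, the point $\zeta(r_t)$ exists and $\sigma(r_t)\le s_t$. The sequence $r_t$ is nonincreasing, so by Appendix B.2 each coordinate of $\zeta(r_t)$ is eventually monotone. Each is also bounded. Hence the chord lengths

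$$\eta_t=\|\zeta(r_{t+1})-\zeta(r_t)\|$$

have a finite sum.

Now apply the inequality defining $K_{r_t}$ to $(\sigma(r_t),\zeta(r_t))$, with $y=\zeta(r_{t+1})$. Since $F(y)=r_{t+1}$, we obtain

$$as_{t+1}^2\le r_t-r_{t+1}\le b\,\eta_t(s_t+\eta_t).$$

By the arithmetic–geometric mean inequality, $2s_{t+1}\le s_t+(1+b/a)\eta_t$. Summing over $1\le t\le m$ gives, for every $m$,

$$\sum_{t=2}^{m+1}s_t\le s_1+\Big(1+\frac ba\Big)\sum_{t\ge1}\eta_t<\infty.\qquad∎$$

### C.3 Proof of Theorem 2

**Convergence of $W^t$.** By (4), $\frac{\alpha_2}2\|W^t\|^2\le F(z_0)-\inf J$. So all $z_t$ lie in the product $B$ of a closed ball with $\Gamma$. This set is compact, and $F$ is continuous and definable on it. Lemma 1 and the Cauchy–Schwarz inequality give the hypotheses of Lemma 2. Therefore $\sum_ts_t<\infty$, so $W^t$ converges and $g_t\to0$.

**Convergence of $U^t$.** Choose a real $\gamma$ with $0<\gamma\le\delta$. Add (1) for $L^t$, tested at $Z=U^{u+1}$, to (1) for $L^u$, tested at $Z=U^{t+1}$. The result is

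$$\gamma\|U^{t+1}-U^{u+1}\|^2\le\langle L^t-L^u,\,U^{u+1}-U^{t+1}\rangle.$$

Hence $\gamma\|U^{t+1}-U^{u+1}\|\le\ell\|W^t-W^u\|$, and $(U^t)$ is Cauchy. Thus $z_t\to z_*\in B$.

**Items 1–3.** Continuity of $F$ on $B$ gives item 2. Letting $t\to\infty$ in (5) gives $F(y)\ge F(z_*)-b\|y-z_*\|^2$ for all $y$. So $0\in\partial F(z_*)$, which proves item 1. Finally, (5) shows that $g_t\in\partial F(z_t)$, and summing (4) yields

$$\frac1m\sum_{t=1}^m\|g_t\|^2\le\frac{b^2}{m}\sum_{t=1}^ms_t^2\le\frac{b^2\big(F(z_0)-\inf J\big)}{a\,m}.$$

This is item 3. ∎
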